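# The Best Decay Rate of Lipschitz Observers with $k$ Copies of the Nonlinearity

Claude

*Autonomous unpublished manuscript*

## Abstract

The trade-off between the decay rate and the admissible Lipschitz constant $\gamma$ is studied over all deterministic observers that evaluate the nonlinearity at $k$ points at a time and have no other access to it. The nonlinearity is an arbitrary time-varying $\gamma$-Lipschitz map, and the linear part is observable with index $\nu$. For $\nu\ge3$, small $\gamma$ and every $k\ge1$, the best guaranteed decay rate is of order $\gamma^{-1/(\nu-2)}\log(k/\gamma)$. Constant gains reach only the order $\gamma^{-1/(\nu-2)}$, so they lose an unbounded factor even to an observer with one copy. For fixed $\gamma$ above an explicit threshold, the best rate is of order $\log k$ as $k\to\infty$, provided that the longest time $\tau$ for which two trajectories can share an output is finite. Under an additional singular value condition, and for all but countably many $\gamma$, it is asymptotic to $(\log k)/\tau$. The observers constructed have finite $\mathcal L_2$ gain.

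*Keywords:* Lipschitz Systems, Nonlinear Observers, Decay Rate, Performance Limits

## 1 Introduction

Observers for Lipschitz systems usually consist of one copy of the model and a linear output injection. Rajamani [3] analyzed the stability of this structure, and Rajamani and Cho [4] related it to the distance to unobservability. Later designs refine the underlying linear matrix inequality (LMI) [5] or inject a reconstructed output derivative [6]. For triangular nonlinearities, high gain gives any decay rate [7]. Necessary conditions for such tunable observers appear in [8].

Abbaszadeh and Marquez [1], [2] made the Lipschitz constant an LMI variable and computed its optimal surface against the decay rate and the weight on disturbance attenuation. Such a surface describes one design method. In this article we ask how much of the conflict between speed and Lipschitz constant remains when the observer may be nonlinear and may contain several copies of the nonlinearity. The answer has three parts. The first two concern small $\gamma$ and observability index $\nu\ge3$.

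- (Constant gain) The best decay rate is of order $\gamma^{-1/(\nu-2)}$, and the nominal LMI of [1] attains this order.
- ($k$ copies) The best decay rate is of order $\gamma^{-1/(\nu-2)}\log(k/\gamma)$, uniformly in $k\ge1$.
- (Fixed $\gamma$) Above an explicit threshold, and as long as outputs separate trajectories in bounded time, every decay rate is attainable. The number of copies needed grows exponentially with the rate. The exponent is found exactly for a class of systems that includes the triple integrator.

The closest law of this type known to us is the data-rate theorem of Liberzon and Mitra [9], in which faster convergence costs more bits. That cost comes from quantizing the measurements. Here measurements, evaluations and memory are exact, so the cost cannot be obtained by counting codewords.

Our constructions borrow the zooming grids of [9], [10] and the selection by least residual used in supervisory observers [11]. The impossibility proof is a continuous-time resisting oracle argument in the spirit of [12].

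Section 2 defines the class of observers. Section 3 constructs fast observers, and Section 4 proves the corresponding limits. Section 5 combines the two and works out an example.

## 2 Problem Statement

We study the plants

$$
(\Sigma):\qquad \dot x=Ax+\Phi(x,t)+Bw,\qquad y=Cx+Dw,
$$

where $x\in\mathbb R^n$ and $w$ is locally square integrable. The argument $t$ includes the dependence on a control input. The nonlinearity ranges over the class $\mathcal F_\gamma$ of maps that are measurable in $t$ and satisfy

$$
\Phi(0,t)=0,\qquad |\Phi(x_1,t)-\Phi(x_2,t)|\le\gamma|x_1-x_2| .
$$

We assume that $(A,C)$ is observable and $\ker C\ne\{0\}$. The observability index $\nu$ is the least integer with $\bigcap_{j<\nu}\ker CA^j=\{0\}$.

***Note.*** The Euclidean norm is $|\cdot|$. The symbol $\|\cdot\|$ denotes the induced norm of a matrix, or the $\mathcal L_2$ norm of a signal on the interval under discussion. We put $\omega=\|A\|+\gamma$. The positive constants $c,\kappa$ depend only on $(A,C)$. A constant $K$ may also depend on $B,D,\gamma$ and the design parameters, but not on $\Phi$ or on any signal. Constants may change from line to line.

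### 2.1 Observers with $k$ Copies

A *$k$-copy observer* is a deterministic rule that assigns to $(\Phi,y)$ an estimate $\hat x(t)$ and query points $\xi_1(t),\dots,\xi_k(t)\in\mathbb R^n$. On plants with $w=0$ it must satisfy two conditions.

**(H1)** Each $\xi_j$ is right continuous and has left limits.

**(H2)** Let $\xi_j,\hat x$ be produced by $(\Phi,y)$. Suppose that $\tilde y=y$ on $[0,t_1]$ and that, for every $t<t_1$, $\tilde\Phi(\cdot,t)=\Phi(\cdot,t)$ in a neighborhood of each $\xi_j(t)$. Then $(\tilde\Phi,\tilde y)$ produces the same $\xi_j,\hat x$ on $[0,t_1]$.

Thus the observer learns about $\Phi$ only through its current values and derivatives, or more generally its germs, at $k$ moving points. Memory and computation are unrestricted. The constant-gain observer

$$
\dot{\hat x}=A\hat x+\Phi(\hat x,t)+L(y-C\hat x),\qquad \hat x(0)=0, \tag{1}
$$

has one copy. So do its well-posed variants with dynamic, adaptive or nonlinear injection, and the extended Kalman filter when $\Phi$ is smooth. A bank of $k$ such observers has $k$ copies. Estimators that re-evaluate $\Phi$ at past times, or that are built from a formula for $\Phi$, are outside the class.

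### 2.2 Attainable Decay Rate

An observer *attains the rate* $\beta>0$ if there is $K$ such that

$$
|x(t)-\hat x(t)|\le Ke^{-\beta t}|x(0)|+K\Big(\int_0^te^{-2\beta(t-u)}|w(u)|^2du\Big)^{1/2} \tag{2}
$$

for all $\Phi\in\mathcal F_\gamma$, $x(0)$, $w$ and $t$. The $\mathcal L_2$ gain from $w$ to the error is then at most $K/\sqrt{2\beta}$.

Let $\beta_k(\gamma)$ be the supremum of the rates attained by $k$-copy observers, and $\beta_L(\gamma)$ the supremum for observers of the form (1). An empty supremum is zero. Our purpose is to determine these quantities.

### 2.3 Blind Time

A *$\gamma$-blind arc* is a nonzero absolutely continuous function $b:[0,T]\to\ker C$, with $T>0$, such that $|\dot b-Ab|\le\gamma|b|$ almost everywhere. By Gronwall's inequality,

$$
e^{-\omega t}\le |b(t)|/|b(0)|\le e^{\omega t}.
$$

The matrix $\Delta=(\dot b-Ab)b^T/|b|^2$ has a Borel version satisfying

$$
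\|\Delta(t)\|\le\gamma\ \text{ for all }t,\qquad \dot b=(A+\Delta)b\ \text{ a.e.} \tag{3}
$$

Hence blind arcs are exactly the differences of distinct undisturbed trajectories that have the same nonlinearity and the same output. The *blind time* $\tau(\gamma)\in[0,\infty]$ is the supremum of their durations. It is nondecreasing, and we write $\tau(\gamma-)=\sup_{\gamma'<\gamma}\tau(\gamma')$.

Let $\Pi$ be the orthogonal projection onto $(\ker C)^\perp$, and consider the singular values of $\Pi A$ restricted to $\ker C$. Let $\gamma_0$ be the smallest of them, and let $d=d(\gamma)$ be the number not exceeding $\gamma$. Let $\pi$ be the orthogonal projection onto the span of the corresponding $d$ right singular vectors.

Since $\Pi\dot b=0$, a blind arc satisfies

$$
|\Pi Ab(t)|\le\gamma|b(t)|\qquad\text{for all }t. \tag{4}
$$

So $\tau(\gamma)>0$ implies $d\ge1$. Conversely, take a unit vector $v\in\ker C$ with $|\Pi Av|=\gamma_0$. For any $\gamma'>\gamma_0$, the arc $v+t(I-\Pi)Av$ is $\gamma'$-blind on a short interval. Therefore $\tau(\gamma-)>0$ whenever $\gamma>\gamma_0$.

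## 3 Observer Synthesis

This section gives two designs. The first prunes a bank of copies, and the second moves a single copy rapidly through a grid. Three lemmas are needed first.

***Lemma 1.*** *Consider solutions of $\dot e=Ae+f+g$ on $[0,T]$ with $|f|\le\gamma|e|$ and $g\in\mathcal L_2$. For each $T>0$ there is $K$ such that*

$$
|e(T)|\le K\big(|\pi e(T)|+\|Ce\|+\|g\|\big). \tag{5}
$$

*If $T>\tau(\gamma)$, there is $K_1$ such that*

$$
|e(T)|\le K_1\big(\|Ce\|+\|g\|\big). \tag{6}
$$

**Proof:** If either claim fails, there are solutions $e_j$ with $|e_j(T)|=1$ for which the bracket tends to zero. By Gronwall's inequality in reverse time they are bounded in $H^1$. A subsequence converges uniformly to some $e$, with weakly convergent derivatives.

Then $Ce=0$, and $|\int_I(\dot e-Ae)|\le\gamma\int_I|e|$ for every interval $I$. Thus $e$ is a blind arc on $[0,T]$ with $|e(T)|=1$. In the case of (6) this contradicts $T>\tau(\gamma)$. In the case of (5) we also have $\pi e(T)=0$, which contradicts (4). $\blacksquare$

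The first estimate in the next lemma is classical [13].

***Lemma 2.*** *For all sufficiently small $T$ and all $v\in\mathbb R^n$, with $t_l=lT/\nu$,*

$$
\int_0^T|Ce^{\pm At}v|^2dt\ge cT^{2\nu-1}|v|^2, \tag{7}
$$

$$
\mathcal N(v):=\max_{0\le l\le\nu-2}\big(|Ce^{At_l}v|+|CAe^{At_l}v|\big)\ge cT^{\nu-2}|v|. \tag{8}
$$

**Proof:** Observability gives $\max_{j<\nu}|CA^jv|\ge c|v|$. Rescale time to $[0,1]$ and use the equivalence of norms on polynomials of bounded degree.

The Taylor polynomial of $Ce^{\pm At}v$ of degree $\nu-1$ has $\mathcal L_2[0,T]$ norm at least $cT^{\nu-1/2}|v|$. The remainder has norm at most $\kappa T^{\nu+1/2}|v|$. This proves (7).

The Taylor polynomial of $CAe^{At}v$ of degree $\nu-2$ is determined by its values at the $\nu-1$ points $t_l$. Hence

$$
\max_l|CAe^{At_l}v|\ge cT^{\nu-2}\max_{1\le j<\nu}|CA^jv|-\kappa T^{\nu-1}|v| .
$$

Together with $\mathcal N(v)\ge|Cv|$, this proves (8). $\blacksquare$

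Both observers repeat a *cycle* of length $T$. A cycle starts at local time $0$ with a center $\bar x$ and a radius $r\ge0$, and returns new values $\bar x^+,r^+$. The state need not lie in the ball they define. We put

$$
s=\max\{0,|x(0)-\bar x|-r\},\qquad s^+=\max\{0,|x(T)-\bar x^+|-r^+\},\qquad W=\|w\|_{[0,T]} .
$$

***Lemma 3.*** *Suppose that, for some $0<q<1$, a cycle always satisfies*

$$
s^+\le qs+KW,\qquad r^+\le qr+K(s+W), \tag{9}
$$

*and $|x(t)-\hat x(t)|\le K(r+s+\|w\|_{[0,t]})$ for $0\le t<T$. Then its repetition from $\bar x=0$, $r=0$ attains every rate $\beta<T^{-1}\log(1/q)$.*

**Proof:** The recursion (9) is triangular with spectral radius $q$. Choose $q<q_1<e^{-\beta T}$. After $j$ cycles,

$$
r_j+s_j\le Kq_1^j|x(0)|+K\sum_{i<j}q_1^{j-i}W_i .
$$

The Cauchy–Schwarz inequality and the bound within a cycle give (2). $\blacksquare$

Below, a *$\theta$-net* is a subset of the unit ball that comes within $\theta$ of every point of the ball. For $\theta<1$ it can be chosen with at most $(3/\theta)^n$ points.

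### 3.1 A Pruned Bank of Copies

***Theorem 1.*** *If $0<\tau(\gamma)<\infty$, then*

$$
\liminf_{k\to\infty}\frac{\beta_k(\gamma)}{\log k}\ge\frac1{d\,\tau(\gamma)} .
$$

**Proof:** Fix $T_1>\tau(\gamma)$, $h>0$ and an integer $m\ge0$. Let $Z$ be a $\theta$-net. The constants in the construction below are independent of $\theta$.

The cycle has stages $l=0,\dots,m-1$ of length $h$, and a last stage $l=m$ of length $T_1$. Every copy solves $\dot p=Ap+\Phi(p,t)$. One copy starts at $\bar x$, runs through the whole cycle and serves as $\hat x$. It satisfies the last hypothesis of Lemma 3 by Gronwall's inequality.

At the start of stage $l$ we maintain a set $S_l$ of at most $K\theta^{-ld}$ points, all within $Kr$ of $\hat x$, such that

$$
\operatorname{dist}(x,S_l)\le a_l\theta^lr+K(s+W) \tag{10}
$$

for a design constant $a_l$. Initially $S_0=\{\bar x\}$ and $a_0=1$.

In stage $l$, start a copy at each point of $S_l+a_l\theta^lrZ$ and compute its residual $\eta(p)=\|y-Cp\|$ over the stage. Put $E=\theta^{l+1}r+s+W$. By (10), some copy $p^*$ starts within $KE$ of $x$. It stays within $KE$ of $x$ during the stage, so $\eta(p^*)\le KE$.

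If $l<m$, divide the range of $\pi$ into cubes of side $\theta^{l+1}r$. Among the copies whose endpoints project into the same cube, retain one with least residual. When $r=0$ all copies coincide, and we retain one. The retained endpoints form $S_{l+1}$. They lie within $Kr$ of $\hat x$, so there are at most $K\theta^{-(l+1)d}$ of them.

Let $p$ be the copy retained from the cube of $p^*$. Applying (5) to $x-p$ gives, at the end of the stage,

$$
|x-p|\le K\big(|\pi(x-p^*)|+\sqrt d\,\theta^{l+1}r+\eta(p^*)+W\big)\le KE .
$$

This is (10) for $l+1$.

In the last stage, choose a copy with least residual $\eta$. Let $\bar x^+$ be its endpoint and set $r^+=K_1\eta$. By (6), $s^+\le KW$. Since $\eta\le\eta(p^*)$, we obtain (9) with $q=K\theta^{m+1}$.

At most $K\theta^{-md-n}$ copies run at once. Choose $\theta$ so that this bound equals $k$. Lemma 3 gives

$$
\liminf_{k\to\infty}\frac{\beta_k(\gamma)}{\log k}\ge\frac{m+1}{(md+n)(T_1+mh)} .
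$$

Let $h\to0$ and $T_1\downarrow\tau(\gamma)$, and then let $m\to\infty$. $\blacksquare$

### 3.2 A Single Scanning Copy

***Theorem 2.*** *Let $\nu\ge3$. For all sufficiently small $\gamma$, depending only on $(A,C)$, and all $k\ge1$,*

$$
\beta_k(\gamma)\ge c\,\gamma^{-1/(\nu-2)}\log(k/\gamma).
$$

**Proof:** Define $T$ by $T^{\nu-2}=\Lambda\gamma$, where $\Lambda\ge1$ will be chosen in terms of $(A,C)$. Take $\gamma\le1/\nu$ so small that $\gamma\le T\le1$ and Lemma 2 applies. The constants used to choose $\Lambda$ do not depend on $\Lambda$.

*Step 1: one copy.* Let $z_1,\dots,z_J$ be a $\gamma T$-net. Divide each interval $[t_l,t_l+\gamma T)$, $0\le l\le\nu-2$, into $J$ half-open slots of equal length $2h$. Let $\zeta(t)=z_i$ on the $i$-th slot of each interval, and $\zeta(t)=0$ elsewhere. Run

$$
\dot{\hat x}=A\hat x+\Phi(\xi,t),\qquad \xi=\hat x+re^{At}\zeta(t),\qquad \hat x(0)=\bar x . \tag{11}
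$$

Let $m^-_{il}$ and $m^+_{il}$ be the means of $y-C\xi$ over the first and second halves of slot $i$ in interval $l$. Give $z_i$ the score

$$
\eta_i=\max_l\Big(|m^-_{il}|+\frac{|m^+_{il}-m^-_{il}|}{h}\Big).
$$

Put $e=x-\hat x$ and $\delta_i=e(0)-rz_i$, so that $|\delta_i|\le2(r+s)$. Put $E=\gamma T(r+s)+KW$ with $K$ sufficiently large. In this step $O(X)$ denotes a quantity of norm at most $\kappa X$.

We have $\dot e=Ae+f+Bw$, where $|f|\le\gamma|x-\xi|\le\gamma(|e|+\kappa r)$. Gronwall's inequality and variation of constants give

$$
|e(t)|\le\kappa(r+s)+K\|w\|_{[0,t]},\qquad e(t)=e^{At}e(0)+O(E).
$$

On slot $i$ of interval $l$ it follows that

$$
x-\xi=e^{At_l}\delta_i+O(E),\qquad \frac{d}{dt}(x-\xi)=A(x-\xi)+f+Bw,\qquad f=O(\gamma|\delta_i|+E).
$$

Apart from a term bounded by $KW$, the quotient $(m^+_{il}-m^-_{il})/h$ is an average of $\frac d{dt}C(x-\xi)$ against a triangular probability density on the slot. Therefore

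$$
|\eta_i-\mathcal N(\delta_i)|\le\kappa(\gamma|\delta_i|+E).
$$

By (8), $c\Lambda\gamma|\delta_i|\le\mathcal N(\delta_i)\le\kappa|\delta_i|$. For $\Lambda$ large enough we conclude that

$$
\gamma|\delta_i|\le\eta_i+\kappa E,\qquad \eta_i\le\kappa(|\delta_i|+E). \tag{12}
$$

Some index has $|\delta_i|\le\gamma Tr+s$, so the least score $\eta$ satisfies $\eta\le\kappa(s+E)$. For an index $i$ with this score, set $\bar x^+=\hat x(T)+re^{AT}z_i$. Then $x(T)-\bar x^+=e^{AT}\delta_i+O(E)$. By (12), there is $\kappa_1$, depending only on $(A,C)$, such that

$$
|x(T)-\bar x^+|\le\kappa_1(\eta/\gamma+Tr)+\kappa_1Ts+KW .
$$

The choice $r^+=\kappa_1(\eta/\gamma+Tr)$ yields (9) with $q=\kappa T$. For small $\gamma$, Lemma 3 gives

$$
\beta_1(\gamma)\ge cT^{-1}\log(1/\gamma).
$$

This proves the theorem for $k\le\gamma^{-6n}$.

*Step 2: many copies.* A solution as in Lemma 1 satisfies $|e(t)-e^{At}e(0)|\le\kappa(\gamma T|e(0)|+\|g\|)$. Since $T^{\nu-1/2}=\Lambda\gamma T^{3/2}$, inequality (7) gives

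$$
c\Lambda\gamma T^{3/2}|e(0)|\le\|Ce\|+\kappa\gamma T^{3/2}|e(0)|+\kappa\|g\| .
$$

For large $\Lambda$, this and Gronwall's inequality establish (6) with $K_1\le\kappa\gamma^{-5/2}$.

Use the cycle of Theorem 1 with $m=0$, $T_1=T$ and $\theta=3(k-1)^{-1/n}$. It has at most $k$ copies, and its least residual is at most $\kappa\theta r+K(s+W)$. Thus (9) holds with $q\le\kappa\gamma^{-5/2}k^{-1/n}$.

For $k>\gamma^{-6n}$ and small $\gamma$, we have $q\le k^{-1/(2n)}$. Hence

$$
\beta_k(\gamma)\ge\frac{\log k}{2nT}\ge\frac{\log(k/\gamma)}{4nT}.\qquad\blacksquare
$$

**Remark 1.** The parametric uncertainties $M_1F(t)N_1x$ and $M_2F(t)N_2x$ of [1] can be treated as additional disturbances, because $B$ and $D$ are arbitrary here. If the uncertain plant has finite $\mathcal L_2$ gain from $w$ to $x$, as the LMI of [1] ensures, both observers retain a finite gain from $w$ to the error. We do not optimize this gain, and it may be large.

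## 4 Limits on the Decay Rate

We first find what a constant gain can do, and then bound all $k$-copy observers. Throughout this section, $v$ is a unit vector with

$$
CA^jv=0\quad(0\le j\le\nu-2). \tag{13}
$$

It exists by the definition of $\nu$, and $A^{\nu-1}v\neq0$.

### 4.1 Constant-Gain Analysis

Without parametric uncertainty, the decay condition of [1] is

$$
A^TP+PA+2\beta P-GC-C^TG^T+P^2+\gamma^2I<0,\qquad P>0, \tag{14}
$$

which is an LMI by Schur complement. With $L=P^{-1}G$ and $V=(x-\hat x)^TP(x-\hat x)$, it implies $\dot V\le-2\beta V+K|w|^2$, and hence (2).

***Proposition 1.***

*(a) If $\gamma<\gamma_0$, then (14) is feasible for every $\beta>0$.*

*(b) If $\nu\ge3$, then $\beta_L(\gamma)\le\frac52\big(|A^{\nu-1}v|/\gamma\big)^{1/(\nu-2)}$. For small $\gamma$, (14) is feasible with $\beta=c\gamma^{-1/(\nu-2)}$.*

**Proof:** (a) Choose a symmetric $P$ with $Pz=\epsilon z-\Pi Az$ for $z\in\ker C$. Take its remaining diagonal block large enough that $P>0$. On $\ker C$, the quadratic form in (14) equals

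$$
-|\Pi Az|^2+\gamma^2|z|^2+O(\epsilon)|z|^2,
$$

which is negative definite for small $\epsilon>0$. By Finsler's lemma, (14) holds with $G$ a large multiple of $C^T$.

(b) Suppose that (1) attains $\beta$. Put

$$
u=\frac{A^{\nu-1}v}{|A^{\nu-1}v|},\qquad X(s)=(sI-A+LC)^{-1},\qquad f(s)=\gamma v^TX(s)u .
$$

The maps $\Phi=\lambda uv^Tx$ with $-\gamma\le\lambda\le\gamma$ are admissible. Hence none of the matrices $A-LC+\lambda uv^T$ has an eigenvalue in the disc $|s|<\beta$. On this disc $f$ is therefore analytic and takes no real value of modulus at least one.

It follows that $F=\sqrt{(1+f)/(1-f)}$ is analytic with positive real part, and $F(0)>0$. The Schwarz lemma, applied to $(F-F(0))/(F+F(0))$, gives $|\arg F(s)|\le2\arctan(|s|/\beta)$. For $|s|\le2\beta/5$ this is less than $\pi/4$. There $\operatorname{Re}F^2>0$, so $|f|<1$.

For $z\in\ker C$ we have $X(s)(sI-A)z=z$. By (13),

$$
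X(s)A^{\nu-1}v=s^{\nu-1}X(s)v-\sum_{j=0}^{\nu-2}s^{\nu-2-j}A^jv .
$$

The coefficient of $s^{\nu-2}$ in $f$ is thus $-\gamma/|A^{\nu-1}v|$. Cauchy's estimate on $|s|=2\beta/5$ gives the upper bound.

For feasibility we use a Gramian, as in [7]. For large $\beta$, let

$$
P_0=\int_0^\infty e^{-4\beta t}e^{-A^Tt}C^TCe^{-At}dt .
$$

Then $A^TP_0+P_0A+4\beta P_0=C^TC$ and $\|P_0\|\le\kappa/\beta$. By (7), $P_0\ge c\beta^{1-2\nu}I$.

Take $\lambda=\beta/\|P_0\|$, $P=\lambda P_0$ and $G=\lambda C^T/2$. Since $P^2\le\beta P$, the left side of (14) is

$$
-2\beta P+P^2+\gamma^2I\le\big(\gamma^2-c\beta^{-2(\nu-2)}\big)I .
$$

This is negative when $\beta$ is a small enough multiple of $\gamma^{-1/(\nu-2)}$. $\blacksquare$

### 4.2 Analysis of General Observers

The next proof follows many trajectories with a common output. Since there are only $k$ queries, one trajectory is seldom inspected. While it is not inspected, we alter the nonlinearity near it and split it into a new family with a common output. The new family uses up blind time only while it is inspected, so it can replace the old family in the next round.

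***Theorem 3.*** *Let $0<\gamma'<\gamma$ and $0<T'\le T/2$, and suppose that a $\gamma'$-blind arc exists on $[0,T+T']$. Put*

$$
N=\Big\lceil\frac{kT}{T'}\Big\rceil+1,\qquad M=e^{\omega(T+T')},\qquad \epsilon=\frac{\gamma-\gamma'}{3\gamma},
$$

$$
\frac1q=5NM^2e^{2/\epsilon}\Big(1+\frac{\omega+2/T}{\gamma}\Big). \tag{15}
$$

*For every $k$-copy observer there are $\Phi\in\mathcal F_\gamma$, smooth in $x$, and an initial state such that, with $w=0$,*

$$
|x(jT)-\hat x(jT)|\ge\frac{q^{j-1}}{5MN}\qquad\text{for all }j\ge1 .
$$

*In particular, $\beta_k(\gamma)\le T^{-1}\log(1/q)$.*

**Proof:** Normalize the arc by $|b(0)|=1$, so that $1/M\le|b|\le M$. Let $\Delta$ be as in (3), with $\|\Delta\|\le\gamma'$.

A *plant on $[0,t_1]$* consists of an initial state and an admissible nonlinearity for $t<t_1$. By (H2), the observer signals on $[0,t_1]$ do not depend on how the plant is continued. Call two such plants *equivalent* if their outputs agree and their nonlinearities agree near all query points for $t<t_1$. Equivalent plants produce the same queries and estimates.

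We construct inductively a family of equivalent plants on $[0,jT]$, indexed by $\theta\in[0,1]$, whose states satisfy

$$
x^\theta(jT)=x^0(jT)+\theta r\,b(a),\qquad |x^\theta(jT)|\ge r, \tag{16}
$$

with $r=q^j$ and some $a\in[0,T']$. For $j=0$, take $a=0$ and $x^\theta(0)=(1+\theta)b(0)$. For the induction step, shift time so that the next interval is $[0,T]$.

*Step 1: a common continuation.* For $i=1,\dots,N$, let $p_i$ solve

$$
\dot p_i=(A+\Delta(a+t))p_i,\qquad p_i(0)=x^{i/N}(0).
$$

Then $p_i-p_{i'}=(i-i')r\,b(a+t)/N$, so all the $p_i$ have the same output. Put $R=r/(5MN)$. The $p_i(t)$ are at least $5R$ apart, and $|p_i(t)|\ge r/M\ge5R$.

Choose a smooth $\psi$ with $\psi=0$ on $(-\infty,0]$, $\psi=1$ on $[2,\infty)$ and $0\le\psi'\le1$. Put

$$
\chi(z)=\psi\big(\epsilon\log(R/|z|)\big),\qquad \chi(0)=1,\qquad \rho=Re^{-2/\epsilon}.
$$

Then $\chi=1$ for $|z|\le\rho$ and $\chi=0$ for $|z|\ge R$. Moreover $|z||\nabla\chi|\le\epsilon$ and $|\nabla\chi|\le\epsilon/\rho$.

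Given continuous functions $a_i:[0,T]\to[0,T]$, define

$$
\Phi^0(x,t)=\Delta(a+t)x+\sum_{i=1}^N\chi(x-p_i)\big[\Delta(a_i(t))-\Delta(a+t)\big](x-p_i).
$$

The terms of the sum have disjoint supports, which avoid the origin. The Jacobian is a convex combination of two values of $\Delta$, plus a term of norm at most $2\epsilon\gamma'$. Hence $\Phi^0(0,t)=0$, and $\Phi^0$ has Lipschitz constant at most $\gamma'+2\epsilon\gamma$.

For every choice of the $a_i$, each $p_i$ is a trajectory for $\Phi^0$. Continue the $N$ plants with indices $i/N$ by $\Phi^0$. They remain equivalent.

*Step 2: choice of the $a_i$.* Set $\sigma_0=0$ and $a_i(0)=0$. Suppose that the $a_i$ are fixed on $[0,\sigma_l]$. By (H2), so are the queries.

Call $i$ *watched* if some query is within $2R$ of $p_i$ at time $\sigma_l$, and *free* otherwise. At most $k$ indices are watched. Provisionally continue $a_i$ with slope $1$ for watched indices and slope $0$ for free indices.

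In the resulting run, let $\sigma_{l+1}$ be the first time at which some difference $\xi_m-p_i$ has moved by at least $R$ from its value at $\sigma_l$. If there is no such time, let $\sigma_{l+1}=T$. Right continuity shows that this first time is attained and exceeds $\sigma_l$. Fix the $a_i$ on $[\sigma_l,\sigma_{l+1}]$ and repeat.

The procedure reaches $T$ in finitely many steps. Otherwise $\sigma_l\uparrow\sigma^*\le T$, and we may extend the $a_i$ by their limiting values beyond $\sigma^*$. This gives an admissible plant. By (H2), its queries agree with those already constructed on every $[0,\sigma_l]$. Some $\xi_m-p_i$ then has no left limit at $\sigma^*$, contrary to (H1).

We have obtained piecewise linear functions $a_i$ with $\sum_ia_i(T)\le kT$. Whenever $i$ is free on $[\sigma_l,\sigma_{l+1})$, all queries stay at distance greater than $R$ from $p_i$ on that interval.

*Step 3: splitting one trajectory.* At most one index has $|p_i(T)-\hat x(T)|\le2R$. Since $N-1\ge kT/T'$, we can fix an index $i$ with

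$$
|p_i(T)-\hat x(T)|>2R,\qquad a_i(T)\le T' .
$$

Put

$$
\alpha(t)=\frac{t-a_i(t)}{T-a_i(T)},\qquad g(t)=qr\,\alpha(t)\,b(a_i(t)).
$$

Then $\alpha(0)=0$, $\alpha(T)=1$ and $0\le\dot\alpha\le2/T$.

While $i$ is watched, $\alpha$ is constant and $\dot a_i=1$, so $\dot g=(A+\Delta(a_i))g$ almost everywhere. Define $f=0$ at these times. While $i$ is free, $a_i$ is constant, and we define

$$
f=qr\,\dot\alpha\,b(a_i)-(A+\Delta(a_i))g .
$$

Thus $\dot g=(A+\Delta(a_i))g+f$ almost everywhere. By (15),

$$
|g|\le qrM\le\rho,\qquad |f|\le qrM(\omega+2/T)\le\gamma\rho .
$$

For $\theta\in[0,1]$, continue the plant with index $i/N$ by

$$
\Phi^\theta(x,t)=\Phi^0(x,t)+\theta\chi(x-p_i(t))f(t).
$$

This map vanishes at the origin and has Lipschitz constant at most $\gamma'+3\epsilon\gamma=\gamma$. Since $\chi(\theta g)=1$, substitution shows that its trajectory is $p_i+\theta g$.

These trajectories have the same output, because $Cg=0$. Also, $\Phi^\theta=\Phi^0$ near every query. Indeed, $f=0$ while $i$ is watched, and the queries lie outside the support of $\chi(\cdot-p_i)$ while $i$ is free. The new plants are therefore equivalent.

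Their final states are $p_i(T)+\theta qr\,b(a_i(T))$, and these have norm at least $5R-\rho\ge qr$. This is (16) for $j+1$. Each of these states is at distance at least $2R-\rho\ge R=q^j/(5MN)$ from the common estimate.

*Step 4: a single plant.* Every member of the family for $j+1$ continues the member selected from the family for $j$. The selected members therefore define one plant on $[0,\infty)$. By (H2), it satisfies all the stated error bounds. $\blacksquare$

**Remark 2.** Theorem 3 produces a single undisturbed trajectory. Its bound therefore also applies to the weaker definition of decay rate in [1], which requires only that $e^{\beta t}|x(t)-\hat x(t)|\to0$ along each nominal trajectory.

## 5 Combined Performance

The preceding bounds give the trade-off between the decay rate, the Lipschitz constant and the number of copies.

***Theorem 4.*** *Consider $(\Sigma)$ with $\Phi$ ranging over $\mathcal F_\gamma$, $(A,C)$ observable and $\ker C\ne\{0\}$.*

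*(a) If $\nu\ge3$, there are $c,\kappa,\bar\gamma>0$, depending only on $(A,C)$, such that for all $0<\gamma\le\bar\gamma$ and all $k\ge1$,*

$$
c\le\gamma^{1/(\nu-2)}\beta_L(\gamma)\le\kappa,\qquad
c\le\frac{\gamma^{1/(\nu-2)}\beta_k(\gamma)}{\log(k/\gamma)}\le\kappa .
$$

*(b) If $\gamma>\gamma_0$ and $\tau(\gamma)<\infty$, then*

$$
\frac1{d\,\tau(\gamma)}\le\liminf_{k\to\infty}\frac{\beta_k(\gamma)}{\log k}\le\limsup_{k\to\infty}\frac{\beta_k(\gamma)}{\log k}\le\frac1{\tau(\gamma-)}<\infty .
$$

*If in addition $d=1$ and $\tau(\gamma-)=\tau(\gamma)$, then $\beta_k(\gamma)\sim(\log k)/\tau(\gamma)$. The last equality excludes at most countably many $\gamma$.*

*(c) If $\gamma<\gamma_0$, then $\beta_L(\gamma)=\infty$. If $\tau(\gamma)=\infty$, then $\beta_k(\gamma)\le\|A\|+\gamma$ for every $k$.*

**Proof:** (a) By Proposition 1 and Theorem 2, only the upper bound on $\beta_k$ remains. With $v$ as in (13), put

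$$
b(t)=\sum_{j=0}^{\nu-2}\frac{t^j}{j!}A^jv .
$$

Then $Cb=0$ and $|\dot b-Ab|\le\kappa t^{\nu-2}$, while $|b|\ge1/2$ for small $t$. So $b$ is $(\gamma/2)$-blind on $[0,3T/2]$ with $T=c\gamma^{1/(\nu-2)}$.

Apply Theorem 3 with $\gamma'=\gamma/2$ and $T'=T/2$. Here $N=2k+1$, $\epsilon=1/6$ and $M\le\kappa$. Since $T\ge c\gamma$, we get $1/q\le\kappa k/\gamma^2$, which proves the bound.

(b) Section 2.3 gives $\tau(\gamma-)>0$, and Theorem 1 gives the first inequality. For any $0<T<\tau(\gamma-)$, there are $\gamma'<\gamma$ and $T'>0$ for which Theorem 3 applies. Then $1/q\le Kk$ with $K$ independent of $k$, so the upper limit is at most $1/T$. Let $T\uparrow\tau(\gamma-)$. Finally, a monotone function has at most countably many discontinuities.

(c) The first claim is Proposition 1(a). For the second, take a blind arc $b$ on $[0,T]$ and $\Phi=\Delta(t)x$. The trajectories $0$ and $b$ produce the same estimate on $[0,T]$. This estimate is zero, by (2) applied to the zero trajectory. Applying (2) to $b$ gives $e^{-\omega T}\le Ke^{-\beta T}$. Let $T\to\infty$. $\blacksquare$

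**Remark 3.** Part (a) can be read as a statement about the maximum admissible Lipschitz constant. As $\beta\to\infty$, it is of order $\beta^{-(\nu-2)}$ for constant gains, and of order $(\beta^{-1}\log\beta)^{\nu-2}$ for any fixed number of copies.

**Example:** Consider the triple integrator

$$
A=\begin{bmatrix}0&1&0\\0&0&1\\0&0&0\end{bmatrix},\qquad C=\begin{bmatrix}1&0&0\end{bmatrix}.
$$

Here $\nu=3$ and $\gamma_0=0$, and $d=1$ for $\gamma<1$. In polar coordinates $b=\varrho\,(0,\sin\varphi,\cos\varphi)^T$, the condition for a blind arc is

$$
\sin^2\varphi+(\dot\varrho/\varrho-\sin\varphi\cos\varphi)^2+(\dot\varphi-\cos^2\varphi)^2\le\gamma^2 .
$$

Let $\gamma<\sqrt3/2$. After a possible change of sign of $b$, we have $|\varphi|\le\arcsin\gamma$ and

$$
\dot\varphi\ge\cos^2\varphi-\sqrt{\gamma^2-\sin^2\varphi},
$$

and equality can be attained. The right side is positive, because $\cos^4\varphi+\sin^2\varphi\ge3/4$. Consequently

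$$
\tau(\gamma)=\int_{-\arcsin\gamma}^{\arcsin\gamma}\frac{d\varphi}{\cos^2\varphi-\sqrt{\gamma^2-\sin^2\varphi}} .
$$

This function is finite and continuous on $(0,\sqrt3/2)$, and equals $2\gamma+O(\gamma^2)$ as $\gamma\to0$.

For every $\gamma$ in this interval, no constant gain attains a rate above $5/(2\gamma)$. Every rate is attainable with enough copies, and by Theorem 4(b) the least number needed is

$$
k=\exp\big((\tau(\gamma)+o(1))\,\beta\big)\qquad(\beta\to\infty).
$$

For $\gamma\ge\sqrt3/2$, the growing arc $e^{t/2}(0,1,1)^T$ is blind for all time, and no observer converges on the whole class.

## 6 Conclusion

The best decay rate of observers with $k$ copies of an arbitrary time-varying Lipschitz nonlinearity has been determined up to constant factors, for observability index at least three and small Lipschitz constant. The nominal LMI design has the optimal order among constant gains, and a single scanning copy improves on it by a logarithmic factor.

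For $\gamma>\gamma_0$ with finite blind time, speed need not be paid for with a smaller Lipschitz constant, but it requires exponentially many copies. When $d=1$, the exponent is the blind time for all but countably many $\gamma$. When $d>1$, our bounds at those $\gamma$ differ by the factor $d$, and the exact exponent remains open.
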